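# Radial Basis Function Networks: A Characterization of the Function Class and a Separation from All Series Expansions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Krzyżak and Linder obtained dimension-independent convergence exponents for radial basis function networks with free centers, free matrices, bounded total output weight, and a kernel of bounded variation. Their rates hold on the closure of the set of networks, and they left open what this closure is. We show that the answer in $R^d$ changes abruptly when the kernel has $(d+1)/2$ integrable derivatives. For kernels with this smoothness, and for no others, the closure is described by integrability of the ridgelet transform, and matrices of rank one suffice. For rougher kernels, no linear transform describes it through the size of its coefficients. The obstruction has a statistical meaning. If the kernel has a jump, best $k$-term approximation in every orthonormal basis has worst-case error at least of order $k^{-1/(d-1)}$, against $k^{-1/2}$ for networks. Even oracle shrinkage of series coefficients has risk at least of order $n^{-2/(d+1)}$, against $(\log n/n)^{1/2}$ for complexity regularized networks.**

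***Index Terms*— Curse of dimensionality, nonlinear approximation, radial basis functions, ridgelets, uncertainty principle, variation spaces.**

## I. Introduction

A rate of convergence for neural network learning usually assumes that the target lies in the closed convex hull of the hidden units. To interpret the rate, one must know which functions satisfy this assumption, and whether a classical method would learn them equally well. Krzyżak and Linder [1] proved such rates for radial basis function (RBF) networks with arbitrary centers, arbitrary nonnegative definite matrices, and any kernel of bounded variation. Following Girosi and Anzellotti [2], they exhibited large subsets of the hull, but left its characterization open.

Characterizations are known for other families of units. Spherical Gaussians generate a Besov space, Meyer's bump algebra [3]. For ridge units, Murata [4] and Candès [5] introduced the ridgelet transform, and Candès [6] studied the smoothness classes it defines. Exact descriptions for rectified units were given by Ongie *et al.* [7], Parhi and Nowak [8], and Siegel and Xu [9]. Gaussians are also known to be integrable mixtures of ridge units [10], [11]. These results do not identify the class generated by radial units with free matrices.

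On the second question, Barron [12] showed that sigmoidal networks outperform every fixed linear subspace; a statistical counterpart is in [13]. A stronger competitor keeps the largest terms of a series expansion. Networks have been separated from such methods for particular systems, such as wavelets and curvelets [14], [15]. The standard lower bounds valid for all bases, due to Kashin [16] and Donoho [17], embed a cube in the function class. They are limited by the metric entropy of the class, and so cannot show that series are slower than the network rate $k^{-1/2}$ by a power of $k$.

In this paper we answer both questions for the networks of [1]. We characterize the class under a necessary and sufficient smoothness condition on the kernel, and prove that no characterization of this kind exists below the critical smoothness. For discontinuous kernels we show that every basis suffers from the curse of dimensionality, even with the best choice of terms. To our knowledge, no separation of this kind was known for one-hidden-layer networks.

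The positive result combines affine invariance, used as in Feichtinger's work on minimal spaces [18], with Fefferman's decomposition of a shell into plates [19]. The negative results come from the fact that the class contains both flat and spherical waves. Each family spans a given frequency band, and the two are nearly uncorrelated. An uncertainty principle in the style of [20], [21] then prevents any expansion from being sparse for both. To pass to general transforms we use the method of Gordon and Lewis [22].

Section II formulates the problem. Section III states the characterization (Theorem 1) and the impossibility result (Theorem 2), which are proved in Section IV. Section V compares networks with series expansions (Theorem 3).

## II. Problem Formulation

Throughout, $d\ge2$, and the kernel $K:[0,\infty)\to[-1,1]$ has bounded variation and is not almost everywhere (a.e.) constant. A *unit* is a function $K([x-c]^\top A[x-c])$ with $c\in R^d$ and $A$ nonnegative definite. Let $\mathcal F$ be the set of networks

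$$f(x)=\sum_{i=1}^k w_iK\big([x-c_i]^\top A_i[x-c_i]\big)+w_0,\qquad \sum_{i=0}^k|w_i|\le1,\quad k\ge1. \tag{1}$$

Let $\bar{\mathcal F}$ be the set of a.e. limits of sequences in $\mathcal F$. This is the closure of $\mathcal F$ in $L^q(\mu)$ for every $1\le q<\infty$ and every probability measure $\mu$ with a positive density. If the density vanishes somewhere, weak compactness shows that the closure consists of the restrictions of members of $\bar{\mathcal F}$. Define

$$\|f\|_K=\inf\{b>0:f/b\in\bar{\mathcal F}\},\qquad \mathcal V_K=\{f:\|f\|_K<\infty\}. \tag{2}$$

This norm dominates $\|f\|_\infty$, is invariant under invertible affine changes of variable, and is lower semicontinuous under a.e. convergence. Since $\bar{\mathcal F}$ is closed and convex, mixtures satisfy $\|\int f_y\,d\nu(y)\|_K\le\|\nu\|\sup_y\|f_y\|_K$. We write $\|\cdot\|_0$ for the norm of the Gaussian kernel $e^{-t}$.

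The problem is to compute $\|f\|_K$, up to constant factors, without searching over representations of $f$. The following definition covers the usual forms of an answer. Recall that a Banach lattice is an ordered Banach space, such as $L^q$ or a weighted sequence space, in which $|y|\le|z|$ implies $\|y\|\le\|z\|$.

*Definition 1:* A *coefficient description* of $\mathcal V_K$ is a linear map $T$ from $\mathcal V_K$ into a Banach lattice $\mathcal L$ such that $\|Tf\|_{\mathcal L}$ is equivalent to $\|f\|_K$ and at least one of the following holds:

- there is a bounded linear map $S:\mathcal L\to\mathcal V_K$ with $STf=f$;
- $\mathcal L$ has finite cotype, as do $L^q$ for $q<\infty$ and spaces of finite measures.

The first case includes descriptions by wavelet or other frame coefficients. The second includes Sobolev, total variation, Fourier, and Radon transform norms. Some such restriction is needed, since every Banach space embeds in a space of bounded functions.

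We use $\lesssim$, $\gtrsim$, and $\asymp$ for relations up to constants depending on $d$, $K$, and objects declared fixed. Let $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$ and $\Delta_\delta h(s)=h(s+\delta)-h(s)$, and let $B_R$ be the open ball of radius $R$ about zero. Put

$$U(x)=K(|x|^2),\qquad \kappa(s)=K(e^{2s}).$$

Fix a smooth $p\ge0$, supported in $[1/2,2]$, with $\sum_{j\in Z}p(2^{-j}\tau)=1$ for $\tau>0$. Note that $p(1)=1$. Fix also a smooth even $\eta\ge0$, supported in $[-1/2,1/2]$, with $\eta(0)>0$. Then $\hat\eta>0$ on $[-3,3]$.

## III. Characterization of the Function Class

Define $\psi$ on $R$ by $\hat\psi(\tau)=p(|\tau|)$. The ridgelet transform of $g\in L^1(R^d)$ and its total mass are

$$\mathcal Rg(u,t)=\int g(x)\psi(u\cdot x+t)\,dx,\qquad N(g)=\int_{R^{d+1}}|\mathcal Rg(u,t)|\,du\,dt. \tag{3}$$

For bounded $f$, which need not decay, set

$$\|f\|_*=\sup_{m\ge1}N(f\gamma_m),\qquad \gamma_m(x)=e^{-|x|^2/m^2}. \tag{4}$$

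*Theorem 1:* The following are equivalent.

(i) The kernel satisfies

$$\int_0^1\frac{\|\Delta_\delta^{d+1}\kappa\|_{L^1(R)}}{\delta^{(d+1)/2}}\,\frac{d\delta}{\delta}<\infty. \tag{5}$$

(ii) $\|f\|_K\asymp\|f\|_*$ for all bounded measurable $f$.

(iii) For some $b<\infty$, every member of $\bar{\mathcal F}$ is an a.e. limit of networks with $\sum|w_i|\le b$ in which every $A_i$ has rank one.

Condition (5) asks for $(d+1)/2$ integrable derivatives in the Besov sense. It holds in every dimension for $e^{-t}$, $e^{-\sqrt t}$, and $(1+t)^{-\beta}$ with $\beta>0$, since then $\kappa^{(d+1)}\in L^1$.

*Corollary 1:* All kernels satisfying (5) generate the same space $\mathcal V_K$. This space is closed under multiplication and has a coefficient description.

### A. Rough Kernels

When (5) fails, one might look for another transform to replace (3). The next theorem excludes every linear transform as soon as the local smoothness falls below the critical value by more than a logarithmic factor.

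*Theorem 2:* If $\mathcal V_K$ has a coefficient description, then on every compact interval $I$,

$$\|\Delta_\delta^{d+1}\kappa\|_{L^1(I)}=O\big(\delta^{(d+1)/2}\log^2(1/\delta)\big)\quad\text{as }\delta\to0. \tag{6}$$

Say that $K$ has a *jump* if $K(t_0-)\ne K(t_0+)$ for some $t_0>0$. A jump makes the left side of (6) at least of order $\delta$ for a suitable $I$. For $K(t)=(1-t)_+^\alpha$ with $0<\alpha<d$, the order is $\delta^{\alpha+1}$. We obtain the following.

*Corollary 2:* If $K$ has a jump, then $\mathcal V_K$ has no coefficient description. For $K(t)=(1-t)_+^\alpha$, the space is described by (4) if and only if $\alpha>(d-1)/2$, and it has no coefficient description if $\alpha<(d-1)/2$.

## IV. Proofs

*Lemma 1:*

(a) $N$ is invariant under invertible affine changes of variable and is a continuous seminorm on the Schwartz space.

(b) Let $\phi$ be an even Schwartz function on $R$, and put $c_\phi=(2\pi)^{d-1}\int p(|\tau|)\hat\phi(\tau)|\tau|^{-d}d\tau$. If $g\in L^1$ and $N(g)<\infty$, then

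$$c_\phi\,g(x)=\int\mathcal Rg(u,t)\,\phi(u\cdot x+t)\,du\,dt\quad\text{a.e.} \tag{7}$$

(c) For every kernel, $\|g\|_K\lesssim N(g)$ for integrable $g$, and $\|f\|_K\lesssim\|f\|_*$ for bounded $f$. Units of rank one suffice for both bounds.

(d) $\|f\|_*\asymp\|f\|_0$ and $\|fg\|_0\le\|f\|_0\|g\|_0$.

*Proof:* (a) The transform of $g(Mx+z)$ is $|\det M|^{-1}\mathcal Rg(M^{-\top}u,\,t-u\cdot M^{-1}z)$, which gives the invariance. Also

$$\mathcal Rg(u,t)=\frac1{2\pi}\int p(|\tau|)\,\hat g(-\tau u)\,e^{i\tau t}d\tau.$$

Since $p$ is supported in $[1/2,2]$, this defines a continuous map between Schwartz spaces.

(b) This is the inversion formula of [4], [5]. To verify it, insert the factor $e^{-\epsilon|u|^2}$ on the right of (7). The integral becomes the convolution of $g$ with

$$z\mapsto\frac1{2\pi}\int p(|\tau|)\hat\phi(\tau)\,(\pi/\epsilon)^{d/2}e^{-\tau^2|z|^2/(4\epsilon)}d\tau.$$

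These kernels are dilates of one integrable function with integral $c_\phi$. Let $\epsilon\to0$.

(c) The distributional derivative of $t\mapsto K(t^2)$ is a nonzero finite measure. We can therefore choose $a>0$ so that the derivative of $K_a(t)=K(at^2)$ has a Fourier transform that does not vanish near $\pm1$. Take a smooth, even, nonzero $\hat\phi\ge0$ supported sufficiently near $\pm1$. Then $c_\phi>0$.

By Wiener's lemma (Appendix A), there is a real $h\in L^1$ with $h*K_a'=\phi'$. Thus $\phi-h*K_a$ is constant. For $u\ne0$, it follows that $\phi(u\cdot x+t)$ is a mixture of a constant and rank-one units, with total weight independent of $u$ and $t$. Now (7) gives the first bound. The second follows because $f\gamma_m\to f$.

(d) The product of $\gamma_m$ with a Gaussian unit, or with the constant one, is an invertible affine image of $\gamma_1$ multiplied by a number in $(0,1]$. By (a), $N(f\gamma_m)\le N(\gamma_1)$ for every Gaussian network (1). Fatou's lemma extends this to a.e. limits, so $\|f\|_*\le N(\gamma_1)\|f\|_0$. The reverse bound is (c). Finally, a product of two Gaussian units is a Gaussian unit multiplied by a number in $(0,1]$. □

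By a family of *bumps* we mean invertible affine images of smooth functions that are supported in one fixed ball and have uniformly bounded derivatives of each order. By Lemma 1, both $N$ and $\|\cdot\|_K$ are bounded on such a family.

The norm $\|\cdot\|_K$ is also bounded on ridge functions $\rho(u\cdot x+t)$ when $\rho$ ranges over a bounded set of Schwartz functions. Indeed, $\rho(x_1)$ is a limit of affine images of $\rho(x_1)e^{-x_2^2-\cdots-x_d^2}$.

Let $f^\circ(s)$ denote the mean of $f$ on the sphere $|x|=e^s$. Thus $U^\circ=\kappa$.

*Lemma 2:* Uniformly over indicators $f$ of half-spaces,

$$\|\Delta_\delta^{d+1}f^\circ\|_1\lesssim\delta^{(d+1)/2},\qquad 0<\delta\le1. \tag{8}$$

Uniformly over the functions $f(x)=\eta(u\cdot x+t)$,

$$\int_0^1\|\Delta_\delta^{d+1}f^\circ\|_1\,\delta^{-(d+3)/2}d\delta\lesssim1. \tag{9}$$

*Proof:* Rotations leave $f^\circ$ unchanged and dilations translate it, so we may take $f(x)=F(x_1)$. Put $g(s)=[F(e^s)+F(-e^s)]/2$. Then $f^\circ(s)=\int g(s+y)h(y)dy$, where

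$$h(y)=C_d\,e^y(1-e^{2y})^{(d-3)/2}\,1_{\{y<0\}}$$

is the density of $\log|\theta_1|$ for $\theta$ uniform on the unit sphere.

We have $\|\Delta_\delta^{d-1}h\|_1\lesssim\delta^{(d-1)/2}$. On $|y|\le2d\delta$ this follows by integrating $|y|^{(d-3)/2}$. Elsewhere it follows from the bound $|h^{(d-1)}(y)|\lesssim|y|^{-(d+1)/2}$. Hence

$$\|\Delta_\delta^{d+1}f^\circ\|_1\lesssim\delta^{(d-1)/2}\|\Delta_\delta^2g\|_1.$$

For a half-space, $g$ is a step function with at most one jump, which gives (8). Now let $F=\eta(\cdot+t)$. If $|t|\le1$, then $\|g''\|_1\lesssim1$. If $|t|>1$, then $g$ is supported on an interval of length $O(1/|t|)$ and $|g''|\lesssim t^2$, so $\|\Delta_\delta^2g\|_1\lesssim\min(\delta^2|t|,1/|t|)$. In both cases $\int_0^1\|\Delta^2_\delta g\|_1\delta^{-2}d\delta\lesssim1$. □

*Proof of Theorem 1:* We show that each statement is equivalent to $\|U\|_0<\infty$.

*Step 1: A thin shell.* We claim that for $\lambda\ge1$,

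$$\|\eta(\lambda\log|x|)\|_0\lesssim\lambda^{(d-1)/2}. \tag{10}$$

The integral of $\eta(\lambda|x/|x|-\theta|^2)$ over unit vectors $\theta$ is a constant of order $\lambda^{-(d-1)/2}$. It is therefore enough to show that the products

$$\eta(\lambda\log|x|)\,\eta\big(\lambda|x/|x|-\theta|^2\big)$$

form a family of bumps. Take $\theta$ along the first axis and substitute $x=(1+y_1/\lambda,\;y'/\sqrt\lambda)$. The two arguments become

$$\frac\lambda2\log\Big(1+\frac{2y_1+|y'|^2}\lambda+\frac{y_1^2}{\lambda^2}\Big)\quad\text{and}\quad\frac{2|y'|^2}{|x|(|x|+x_1)}.$$

On the support, $|x|\asymp x_1\asymp1$ and $y$ is bounded. There both expressions have derivatives in $y$ bounded uniformly in $\lambda$. This proves (10).

*Step 2: (i) implies $\|U\|_0<\infty$.* Write $\kappa=\sum_{j\ge0}\kappa*\psi_j$ a.e., where $\hat\psi_j(\tau)=p(2^{-j}|\tau|)$ for $j\ge1$ and $\psi_0$ is a Schwartz function with integral one. For $j\ge1$ and $2^{-j-1}\le\delta\le2^{-j}$, define $h_{j,\delta}$ by

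$$\hat h_{j,\delta}(\tau)=\frac{2^jp(2^{-j}|\tau|)}{(e^{i\delta\tau}-1)^{d+1}\,\hat\eta(2^{-j}\tau)}.$$

The denominator is bounded away from zero on the support of the numerator, and rescaling gives $\|h_{j,\delta}\|_1\lesssim2^j$. Moreover,

$$\kappa*\psi_j=(\Delta_\delta^{d+1}\kappa)*h_{j,\delta}*\eta(2^j\cdot).$$

Translation in $\log|x|$ is dilation in $x$, so (10) yields

$$\|(\kappa*\psi_j)(\log|x|)\|_0\lesssim2^{j(d+1)/2}\|\Delta_\delta^{d+1}\kappa\|_1.$$

After averaging over $\delta$, these bounds are summable by (5).

The term $\kappa*\psi_0$ is a constant plus a mixture, with finite total weight, of translates of $\Theta(s)=\int_s^\infty\psi_0$. Now $\Theta(s)$ differs from the Gaussian profile $\exp(-e^{2s})$ by a Schwartz function. Split that function with a smooth partition of unity formed by integer translates. After the substitution $s=\log|x|$, the pieces are bumps with summable coefficients. Hence $\|U\|_0<\infty$.

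*Step 3: $\|U\|_0<\infty$ implies (i).* By Lemma 1(d) and (7) with $\phi=\eta$, each $U\gamma_m$ is a mixture of functions $\eta(u\cdot x+t)$, with total weight bounded in $m$. Thus (9) holds for $f=U\gamma_m$, uniformly in $m$. Fatou's lemma gives (5).

*Step 4: $\|U\|_0<\infty$ implies (ii), and (ii) implies (iii).* Units with nonsingular $A$ are affine images of $U$. A unit with singular $A\ne0$ is the a.e. limit of the units with matrices $A+\epsilon I$, because $K$ has only countably many discontinuities. Units with $A=0$ are constant. Therefore $\|f\|_0\lesssim\|f\|_K$, and Lemma 1 gives (ii). By Lemma 1(c), (ii) implies (iii).

*Step 5: (iii) implies $\|U\|_0<\infty$.* A rank-one unit is a.e. a constant plus a mixture of half-space indicators, with bounded total weight. So (iii), (8), and Fatou's lemma give $\|\Delta_\delta^{d+1}\kappa\|_1\lesssim\delta^{(d+1)/2}$.

Repeat Step 2 with $|x_1|$ in place of $|x|$. The right side of (10) can now be replaced by a constant, since $\eta(\lambda\log|x_1|)$ is a sum of two ridge functions whose profiles are bumps on $R$. Consequently,

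$$\|K(x_1^2)\|_0\lesssim1+\sum_{j\ge1}2^j2^{-j(d+1)/2}<\infty.$$

All rank-one units are affine images of $K(x_1^2)$. Applying (iii) once more gives $\|U\|_0<\infty$. □

*Proof of Corollary 1:* The first two assertions follow from Theorem 1 and Lemma 1(d). For the third, let $\mathcal L$ be the dual of $L^\infty(R^{d+1})$, and let $Tf$ be the weak-star limit of $\mathcal R(f\gamma_m)$ along a fixed free ultrafilter. For $\ell\in\mathcal L$, define $S\ell\in L^\infty(R^d)$ by

$$\langle S\ell,g\rangle=c_\eta^{-1}\,\ell\Big((u,t)\mapsto\int g(x)\eta(u\cdot x+t)dx\Big),\qquad g\in L^1.$$

The right side is $\lesssim\|\ell\|\sup_{f\in\bar{\mathcal F}}|\langle f,g\rangle|$, so the Hahn–Banach theorem gives $\|S\ell\|_K\lesssim\|\ell\|$. The map $T$ is bounded by Theorem 1, and $STf=f$ by (7). □

We next construct the two families of waves. Fix the cube $\Omega=(-d^{-1/2},d^{-1/2})^d\subset B_1$, a nonzero smooth function $\chi$ with compact support in $\Omega$, and a radius $R\ge1$. For $\lambda\ge2$, define $G=G_\lambda$ and $Q$ on $R^d$ by

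$$\hat G(\xi)=p(|\xi|/\lambda),\qquad \hat Q(\xi)=|\xi/\lambda|^d\,p(|\xi|/\lambda).$$

Put $\tilde\rho=\eta^{(2d)}$, and define the even Schwartz function $\rho$ by $\hat\rho(\tau)\hat{\tilde\rho}(\tau)=\pi(2\pi)^{-d}|\tau|^{d-1}p(|\tau|)$. The *flat waves* and their duals are

$$r(x)=\rho(\lambda(\theta\cdot x-t)),\qquad \tilde r(x)=\tilde\rho(\lambda(\theta\cdot x-t)).$$

Their parameters range over $S^{d-1}\times[-2,2]$, with measure $d\nu_1=d\theta\,dt$.

Let $V$ be a radial function with $\|V\|_K\lesssim1$ and spectrum in $\{\lambda/2\le|\xi|\le2\lambda\}$. Let $W$ be a smooth radial function supported in $B_R$. The *spherical waves* and their duals are

$$v=Q*V\Big(\frac{\cdot-c}a\Big),\qquad \tilde v=W\Big(\frac{\cdot-c}a\Big).$$

Here $|c|\le5R+1$ and $1/5\le a\le5$, with measure $d\nu_2=|S^{d-1}|(2\pi)^{-d}a^{-d-1}dc\,da$. Both measures are finite and independent of $\lambda$, and $\|r\|_K+\|v\|_K\lesssim1$. Finally, let $D(W)$ be the supremum of $|\int_HW|$ over half-spaces $H$.

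*Lemma 3:* For $x\in\Omega$ and all $y\in R^d$,

$$G(x-y)=\lambda^{d+1}\int\tilde r(x)r(y)\,d\nu_1, \tag{11}$$

$$\langle W,V\rangle\,G(x-y)=\lambda^d\int\tilde v(x)v(y)\,d\nu_2. \tag{12}$$

For all values of the parameters,

$$|\langle\chi\tilde r,\chi\tilde v\rangle|\lesssim D(W). \tag{13}$$

*Proof:* The supports of $\tilde\rho$ and $W$ allow us to integrate $t$ and $c$ over the whole space. The right side of (11) is then

$$\lambda^d\int(\tilde\rho*\rho)(\lambda\theta\cdot(x-y))\,d\theta.$$

By the choice of $\rho$, this is the Fourier inversion formula for $G$ in polar coordinates.

Put $\Phi=W*V$, so that $\Phi(0)=\langle W,V\rangle$. Integration in $c$ gives

$$\int\tilde v(x)v(y)\,dc=a^d\,[Q*\Phi(\cdot/a)](x-y).$$

Suppose first that $\Phi$ is a Schwartz function. Since it is radial, the Fourier transform of $\int_{1/5}^5Q*\Phi(\cdot/a)\,da/a$ is

$$\hat Q(\xi)\int_0^\infty\hat\Phi(a\xi)a^{d-1}da=\frac{(2\pi)^d}{|S^{d-1}|}\,\Phi(0)\,\lambda^{-d}\hat G(\xi).$$

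The range of $a$ could be extended because of the spectral supports. This proves (12) in that case. In general, apply the same computation to $\Phi(x)\vartheta(\epsilon x)$, where $\vartheta$ is a radial Schwartz function with compact spectrum and $\vartheta(0)=1$, and let $\epsilon\to0$.

For (13), stretching the direction $\theta$ by the factor $\lambda$ shows that the functions $\chi^2\tilde r$ form a family of bumps. By (7), they are mixtures of functions $\eta(u\cdot x+t)$ with bounded total weight. Hence they are also mixtures of half-space indicators with bounded total weight. The integral of $\tilde v$ over a half-space is at most $5^dD(W)$ in absolute value. □

Two more facts will be needed. A unit $f$ has uniformly bounded variation on every line, so $\|f(\cdot-y)-f\|_{L^1(B_R)}\lesssim|y|$. Since $\int G=0$ and $\|G*f\|_\infty\lesssim1$, it follows that

$$\|G*f\|_{L^1(B_R)}+\|G*f\|^2_{L^2(B_R)}\lesssim1/\lambda. \tag{14}$$

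The same holds when $G_1$ is replaced by any fixed Schwartz function with integral zero. Also, in any real Hilbert space,

$$\|z\|^2\le2\langle z',z''\rangle+\|z-z'\|^2+\|z-z''\|^2, \tag{15}$$

because the difference of the two sides is $\|z-z'-z''\|^2$.

*Proof of Theorem 2:* Fix a coefficient description $T$.

*Step 1: A consequence of the lattice structure.* Let $f_1,\ldots,f_J\in\mathcal V_K$ and $\ell_1,\ldots,\ell_J\in\mathcal V_K^*$, and let $\varepsilon_j$ be independent random signs. We claim that, with a constant independent of $J$,

$$\sum_j\ell_j(f_j)\lesssim\Big\|\Big(\sum_j|Tf_j|^2\Big)^{1/2}\Big\|_{\mathcal L}\Big(\mathbf E\Big\|\sum_j\varepsilon_j\ell_j\Big\|^2\Big)^{1/2}. \tag{16}$$

In the first case of Definition 1, write $\ell_j(f_j)=\langle S^*\ell_j,Tf_j\rangle$. Apply Lemma 4(b) of Appendix A, and then Lemma 4(c) in $\mathcal L^*$. In the second case, write the left side as $\mathbf E\,(\sum\varepsilon_j\ell_j)(\sum\varepsilon_jf_j)$. Apply the Cauchy–Schwarz inequality, the bound $\|f\|_K\lesssim\|Tf\|$, and Lemma 4(d).

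*Step 2: The key estimate.* Take $V=G*U$. We show that

$$|\langle W,G*U\rangle|\lesssim D(W)\log\lambda. \tag{17}$$

We may assume $\langle W,V\rangle\ne0$, so that $D(W)>0$. Let $\zeta_1,\zeta_2,\ldots$ be an orthonormal basis of $L^2(\Omega)$, and set

$$f_j=G*(\chi\zeta_j),\qquad \ell_j(f)=\langle f,f_j\rangle.$$

As $J\to\infty$, the left side of (16) tends to $\|\chi\|_2^2\|G\|_2^2\asymp\lambda^d$.

To bound the last factor in (16), note that $\ell_j(f)=\langle\chi(G*f),\zeta_j\rangle$ and $\ell_j(1)=0$. The dual norm is therefore a supremum over units. By (14), the functions $\chi(G*f)$, with $f$ a unit, have $L^2$ norm $O(\lambda^{-1/2})$. For two units $f$ and $g$,

$$\|\chi\,G*(f-g)\|_2^2\lesssim\int|f-g|\,(|G|*1_\Omega)\,dx,$$

and the weight on the right has mass independent of $\lambda$. Lemma 5 thus gives

$$\Big(\mathbf E\Big\|\sum_{j\le J}\varepsilon_j\ell_j\Big\|^2\Big)^{1/2}\lesssim\sqrt{\frac{\log\lambda}\lambda}. \tag{18}$$

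For the other factor, (11) and (12) give two representations

$$f_j=\int a_j\,r\,d\nu_1=\int b_j\,v\,d\nu_2,$$

where

$$a_j=\lambda^{d+1}\langle\chi\tilde r,\zeta_j\rangle,\qquad b_j=\frac{\lambda^d\langle\chi\tilde v,\zeta_j\rangle}{\langle W,V\rangle}.$$

These coefficients are continuous in the parameters. The families $\chi\tilde r$ and $\chi\tilde v$ are compact in $L^2(\Omega)$, so $\sum_ja_jb_j$ converges uniformly. By Parseval's identity and (13), for all large $J$ and all parameters,

$$\Big|\sum_{j\le J}a_jb_j\Big|\le M^2,\qquad M^2=\frac{C\lambda^{2d+1}D(W)}{|\langle W,V\rangle|}. \tag{19}$$

Fix such a $J$, and partition the two parameter sets into finitely many small cells. Let $r_l$ and $v_m$ be the integrals of $r$ and $v$ over the cells, so that $\sum_l\|r_l\|_K+\sum_m\|v_m\|_K\lesssim1$. Let $a_{jl}$ and $b_{jm}$ be the values of the coefficients at one point of each cell. As the mesh tends to zero, both

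$$f_j'=\sum_la_{jl}r_l\quad\text{and}\quad f_j''=\sum_mb_{jm}v_m$$

tend to $f_j$ in $\|\cdot\|_K$.

For real numbers $z_j,x_l,y_m$, put $z_j'=\sum_la_{jl}x_l$ and $z_j''=\sum_mb_{jm}y_m$. By (19), $|\sum_jz_j'z_j''|\le M^2\sum_l|x_l|\sum_m|y_m|$. Hence (15) implies

$$\Big(\sum_jz_j^2\Big)^{1/2}\le M\Big(\sum_l|x_l|+\sum_m|y_m|\Big)+\sum_j\big(|z_j-z_j'|+|z_j-z_j''|\big).$$

By Lemma 4(a), this remains true for $z_j=Tf_j$, $x_l=Tr_l$, and $y_m=Tv_m$. Taking norms and refining the partitions gives $\|(\sum_j|Tf_j|^2)^{1/2}\|\lesssim M$.

Together with (16) and (18), this yields $\lambda^{2d}\lesssim M^2\lambda^{-1}\log\lambda$, which is (17).

*Step 3: Smoothness of the kernel.* Averaging $W$ over rotations leaves the left side of (17) unchanged and does not increase $D(W)$. So (17) holds for all smooth $W$ supported in $B_R$, and by density for all $W\in L^2(B_R)$.

By the Hahn–Banach theorem, the restriction of $G_\lambda*U$ to $B_R$ lies in $C\log\lambda$ times the closed symmetric convex hull of the half-space indicators in $L^2(B_R)$. Choose $R$ with $\log R>\max I+d+1$. Then (8) and (14) give, for $\delta\le1$,

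$$\|\Delta_\delta^{d+1}(G_\lambda*U)^\circ\|_{L^1(I)}\lesssim\min\big(\delta^{(d+1)/2}\log\lambda,\;1/\lambda\big).$$

The function $U$ is the sum of $G_\lambda*U$ over $\lambda=2,4,8,\ldots$ and of a smooth function, which contributes $O(\delta^{d+1})$. Use the first bound for $\lambda\le\delta^{-(d+1)/2}$ and the second for larger $\lambda$. Summing gives (6). □

## V. RBF Networks and Series Expansions

The two families of waves also limit what a series expansion can achieve. Let $\{e_i\}$ be a frame of $L^2(\Omega)$, that is,

$$\beta_1\|g\|_2^2\le\sum_i\langle g,e_i\rangle^2\le\beta_2\|g\|_2^2,\qquad g\in L^2(\Omega),$$

with $0<\beta_1\le\beta_2<\infty$. Define

$$\sigma_k(f)^2=\min_{|I|\le k}\sum_{i\notin I}\langle f,e_i\rangle^2,\qquad \sigma_k=\sup_{f\in\bar{\mathcal F}}\sigma_k(f).$$

For an orthonormal basis, $\sigma_k(f)$ is the error of the best $k$-term approximation, with the terms chosen for $f$. For comparison, networks with $k$ nodes approximate every member of $\bar{\mathcal F}$ within $O(k^{-1/2})$ in $L^2$ [1, eq. (17)]. The next theorem is proved in Appendix B.

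*Theorem 3:*

(a) If $K$ satisfies (5), there is a frame with $\beta_1=\beta_2=1$ for which $\sigma_k\lesssim k^{-1/2}$.

(b) If $K$ has a jump, then for every frame and every $k\ge1$,

$$\sigma_k\gtrsim k^{-1/(d-1)}.$$

The constant depends only on $d$, $K$, $\beta_1$, and $\beta_2$.

(c) If $K$ does not belong to the Sobolev space $H^s_{\rm loc}(0,\infty)$, then for every frame, $\limsup_kk^\alpha\sigma_k=\infty$ whenever $\alpha>2s/(d-1)$.

Thus, for every kernel of finite smoothness on $(0,\infty)$, the exponent attainable by a series expansion is $O(1/d)$, while networks attain the exponent $1/2$. The order $1/d$ in (b) is correct, since piecewise constant approximation in the Haar basis gives $\sigma_k\lesssim k^{-1/(2d)}$.

### A. Squared Error Loss

Let $X$ have the uniform distribution $\mu$ on $\Omega$, and let $Y=f^*(X)+Z$. Assume that $Z$ is bounded and independent of $X$, with mean zero and variance one. For $f^*\in\bar{\mathcal F}$, the complexity regularized network estimate based on $n$ observations has expected squared $L^2(\mu)$ error $O((\log n/n)^{1/2})$ [1, Sec. V].

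Given an orthonormal basis $\{e_i\}$ of $L^2(\mu)$, consider instead

$$\tilde f_n=\sum_ih_i\hat\theta_ie_i,\qquad \hat\theta_i=\frac1n\sum_{j=1}^nY_je_i(X_j).$$

The nonrandom factors $h_i$ may depend on $f^*$. This is the oracle benchmark for thresholding introduced by Donoho and Johnstone [23].

*Corollary 3:* If $K$ has a jump, then for every basis, possibly depending on $n$,

$$\sup_{f^*\in\bar{\mathcal F}}\ \inf_{\{h_i\}}\ \mathbf E\|\tilde f_n-f^*\|^2_{L^2(\mu)}\gtrsim n^{-2/(d+1)}.$$

*Proof:* Let $\theta_i$ be the coefficients of $f^*$. Each $\hat\theta_i$ is unbiased and has variance at least $1/n$. For every $k$, the risk is therefore at least

$$\sum_i\Big[(1-h_i)^2\theta_i^2+\frac{h_i^2}n\Big]\ge\frac12\sum_i\min\Big(\theta_i^2,\frac1n\Big)\gtrsim\min\Big(\frac kn,\sigma_k(f^*)^2\Big).$$

Take $k=\lceil n^{(d-1)/(d+1)}\rceil$ and apply Theorem 3(b). □

For $d\ge4$, the estimate of [1] is consequently better in the worst case, by a power of $n$, than oracle shrinkage in any basis.

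## VI. Conclusion

We have identified the function class of RBF networks with free matrices for every kernel satisfying (5), and have shown that this condition is exactly what the ridgelet description requires. Rougher kernels, including the discontinuous ones admitted in [1], generate classes with no coefficient description. In high dimension, networks approximate these classes faster than any series expansion.

Two points remain open. For kernels that satisfy the local bound (6) but fail (5), such as $(1-t)_+^{(d-1)/2}$, we have excluded the ridgelet description but not all others. We also have not determined whether some basis attains the exponent of Theorem 3(b) when $d\ge4$.

## Appendix A

We use Wiener's lemma in the following form [24]. If the Fourier transform of a finite measure $\nu$ on $R$ has no zero on a compact set, then some $h\in L^1$ satisfies $\hat h\hat\nu=1$ on that set.

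*Lemma 4 ([25, Secs. 1.d–1.f]):* Let $\mathcal L$ be a Banach lattice, and let $y_j\in\mathcal L$ and $y_j^*\in\mathcal L^*$ for $j\le J$.

(a) Continuous positively homogeneous functions of finitely many real variables can be evaluated at elements of $\mathcal L$, and inequalities between them are preserved.

(b) $\sum\langle y_j^*,y_j\rangle\le\|(\sum|y_j^*|^2)^{1/2}\|\,\|(\sum|y_j|^2)^{1/2}\|$.

(c) $\|(\sum|y_j|^2)^{1/2}\|\le\sqrt2\,\mathbf E\|\sum\varepsilon_jy_j\|$.

(d) If $\mathcal L$ has finite cotype, then $(\mathbf E\|\sum\varepsilon_jy_j\|^2)^{1/2}\le C_{\mathcal L}\|(\sum|y_j|^2)^{1/2}\|$.

*Lemma 5:*

(a) For every probability measure $P$ and $0<\epsilon\le1$, the units can be covered by $(C/\epsilon)^{2(d^2+d+2)}$ balls of radius $\epsilon$ in $L^1(P)$, where $C$ depends only on $d$ and $K$.

(b) Suppose that $\mathcal T\subset R^J$ lies within distance $\varrho$ of zero and has Euclidean covering numbers at most $(C_1/\epsilon)^{C_2}$ for $\epsilon\le1$. If $\varrho\le C_3$, then

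$$\Big(\mathbf E\sup_{t\in\mathcal T}\Big|\sum_j\varepsilon_jt_j\Big|^2\Big)^{1/2}\le C\varrho\sqrt{\log(2+1/\varrho)},$$

where $C$ depends only on $C_1,C_2,C_3$.

Part (a) is shown for empirical measures in the proof of [1, Lemma 4]. The law of large numbers, applied to a finite separated set of units, extends it to all $P$. Part (b) is Dudley's entropy bound [26, Sec. 2.2].

## Appendix B

*Proof of Theorem 3(b) and (c):* We first choose $V$ and $W$ in Lemma 3. Let $\Gamma_1$ be the $d$th power of the Laplacian applied to a fixed smooth, radial, nonnegative, nonzero function supported in $B_{1/2}$. Then $\hat\Gamma_1$ has no zero on $1/2\le|\xi|\le2$, and $|\hat\Gamma_1(\xi)|\lesssim\min(1,|\xi|^{2d})$.

Put $\Gamma(x)=\lambda^d\Gamma_1(\lambda x)$, and define $G'$ by $\hat G'=\hat G/\hat\Gamma$. For fixed $R\ge2$, set

$$V=G'*U,\qquad W_0=1_{B_{R-1}}\,(G*U),\qquad W=\Gamma*W_0.$$

Then $\langle W,V\rangle=\|W_0\|_2^2$. Call this number $\mathcal E$, and suppose it is positive. By (14), $\mathcal E\lesssim1/\lambda$. For $R'=25R+15$ and any fixed $L>0$, let

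$$\mathcal E'=\|V\|^2_{L^2(B_{R'})}+\lambda^{-L}.$$

*Step 1: Correlation bounds.* The projection of $W$ onto an axis has Fourier transform $\hat W(\tau)$, where we identify a radial function with its profile. Integrating this projection over a half-line and applying the Cauchy–Schwarz inequality gives

$$D(W)\lesssim\int_0^\infty|\hat W(\tau)|\frac{d\tau}\tau\lesssim\|W_0\|_2\Big(\int_0^\infty\frac{|\hat\Gamma_1(\tau/\lambda)|^2}{\tau^{d+1}}d\tau\Big)^{1/2}\lesssim\lambda^{-d/2}\sqrt{\mathcal E}. \tag{20}$$

Next, every $g\in L^2(\Omega)$, extended by zero, satisfies

$$\int\big(\langle g,r\rangle^2+\langle g,\tilde r\rangle^2\big)d\nu_1\lesssim\lambda^{-d-1}\|g\|_2^2, \tag{21}$$

$$\int\langle g,\tilde v\rangle^2d\nu_2\lesssim\lambda^{-d}\mathcal E\|g\|_2^2,\qquad \int\langle g,v\rangle^2d\nu_2\lesssim\lambda^{-d}\mathcal E'\|g\|_2^2. \tag{22}$$

For (21), Plancherel's theorem in $t$ bounds the first term by a constant times

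$$\lambda^{-2}\iint|\hat g(\tau\theta)|^2|\hat\rho(\tau/\lambda)|^2d\tau\,d\theta.$$

Now use $|\hat\rho(\tau)|^2\lesssim|\tau|^{d-1}$. The same argument applies to $\tilde\rho$.

For (22), use Plancherel's theorem in $c$, together with the bound

$$\int_{1/5}^5|\hat F(a\xi)|^2da\lesssim|\xi|^{-d}\|F\|_2^2$$

for radial $F$. The first inequality follows with $F=W_0$, since $|\hat\Gamma(a\xi)|^2\lesssim|\xi/\lambda|^d$. For the second, move $Q$ onto $g$ and take $F=1_{B_{R'}}V$. The remaining part of $V$ meets $Q*g$ only outside $B_2$, where the $L^1$ norm of $Q*g$ is $O(\lambda^{-d-L})\|g\|_2$.

*Step 2: The uncertainty inequality.* For each wave $r$ or $v$, select its $k$ frame coefficients of largest absolute value, breaking ties by index. Let $E_i$ be the set of parameters for which $r$ selects the index $i$, and let $F_i$ be the corresponding set for $v$. The waves lie in a fixed multiple of $\bar{\mathcal F}$, so

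$$\sum_i\big[\nu_1(E_i)+\nu_2(F_i)\big]\lesssim k,\qquad \sum_i\Big[\int_{E_i^c}\langle e_i,r\rangle^2d\nu_1+\int_{F_i^c}\langle e_i,v\rangle^2d\nu_2\Big]\lesssim\sigma_k^2. \tag{23}$$

Put $z_i=\chi\,(G*e_i)$, and define

$$z_i'=\lambda^{d+1}\int_{E_i}\langle e_i,r\rangle\,\chi\tilde r\,d\nu_1,\qquad z_i''=\frac{\lambda^d}{\mathcal E}\int_{F_i}\langle e_i,v\rangle\,\chi\tilde v\,d\nu_2.$$

By (11) and (12), either expression equals $z_i$ when the integral is extended to the whole parameter set. The bounds for $\tilde r$ and $\tilde v$ in (21) and (22) therefore give, by duality,

$$\|z_i-z_i'\|_2^2\lesssim\lambda^{d+1}\int_{E_i^c}\langle e_i,r\rangle^2d\nu_1,\qquad \|z_i-z_i''\|_2^2\lesssim\frac{\lambda^d}{\mathcal E}\int_{F_i^c}\langle e_i,v\rangle^2d\nu_2.$$

Since $\|e_i\|_2^2\le\beta_2$, inequalities (13) and (20)–(22) and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\langle z_i',z_i''\rangle|&\lesssim\frac{\lambda^{2d+1}}{\mathcal E}\,\lambda^{-d/2}\sqrt{\mathcal E}\,\sqrt{\lambda^{-d-1}\nu_1(E_i)}\,\sqrt{\lambda^{-d}\mathcal E'\nu_2(F_i)}\\&=\lambda^{(d+1)/2}\sqrt{\mathcal E'/\mathcal E}\,\sqrt{\nu_1(E_i)\nu_2(F_i)}.\end{aligned}$$

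On the other hand, for large $\lambda$ the lower frame bound yields

$$\sum_i\|z_i\|_2^2\ge\beta_1\int\chi(x)^2\int_\Omega G(x-y)^2dy\,dx\gtrsim\lambda^d.$$

Apply (15) to each $z_i$, sum over $i$, and use (23) and $\lambda\lesssim1/\mathcal E$. We obtain

$$1\lesssim\frac{\sigma_k^2}{\mathcal E}+\frac{k}{\lambda^{(d-1)/2}}\sqrt{\frac{\mathcal E'}{\mathcal E}}. \tag{24}$$

*Step 3: Choice of $\lambda$.* Suppose $K$ has a jump at $t_0$, and take $R=\sqrt{t_0}+2$. Let $x_0=(\sqrt{t_0},0,\ldots,0)$. As $\lambda\to\infty$, the function $U(x_0+y/\lambda)$ converges boundedly a.e. to a nonconstant step function of $y_1$. Hence $(G*U)(x_0+y/\lambda)$ converges to a function of $y_1$ whose derivative is a nonzero multiple of $\psi$.

Since $G*U$ is radial, Fatou's lemma gives $\mathcal E\gtrsim1/\lambda$ for all large $\lambda$. With $L=1$, (14) gives $\mathcal E'\lesssim1/\lambda$. Choose $\lambda=Ck^{2/(d-1)}$ with $C$ large enough to absorb the second term of (24). Then $\sigma_k^2\gtrsim1/\lambda$, which proves (b).

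For (c), let $s_0=\sup\{s':U\in H^{s'}_{\rm loc}(R^d)\}$. Polar coordinates show that $s_0\le s$. Fix a small $\epsilon>0$ and take $L=2s_0+1$. By the Littlewood–Paley characterization of Sobolev spaces, there is an $R$ such that $\mathcal E\ge\lambda^{-2s_0-\epsilon}$ for infinitely many dyadic $\lambda$, while $\mathcal E'\lesssim\lambda^{-2s_0+\epsilon}$ for all $\lambda$.

Along this sequence take $k=\lceil\lambda^{(d-1)/2-2\epsilon}\rceil$. The second term of (24) tends to zero, so $\sigma_k^2\gtrsim\lambda^{-2s_0-\epsilon}$. Since $\epsilon$ is arbitrary, (c) follows. □

*Proof of Theorem 3(a):* We use a ridgelet frame of the type constructed in [27]. For $j\ge1$, divide the annulus $|\xi|\asymp2^j$ into $O(2^{j(d-1)})$ sectors of angular width $2^{-j}$. Each sector lies in a box with one side of order $2^j$ and the others of order one. Choose smooth windows $\hat\varphi_{jl}$ adapted to these boxes, together with one window near the origin for $j=0$, so that $\sum|\hat\varphi_{jl}|^2=1$.

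Fourier series on the boxes give a frame of $L^2(R^d)$ with both bounds equal to one. Taking real and imaginary parts and restricting to $\Omega$ gives such a frame of $L^2(\Omega)$.

Let $A_j(g)$ be the sum of the absolute values of the coefficients of $g$ at level $j$. The coefficients are samples of $g*\varphi_{jl}$ on a lattice of density of order $2^j$, multiplied by a factor of order $2^{-j/2}$. The sampling inequality for band-limited functions gives

$$A_j(g)\lesssim2^{j/2}\sum_l\|g*\varphi_{jl}\|_1. \tag{25}$$

Each term of the sum is $\lesssim\|g\|_1$, and for $j\ge1$ it is also $\lesssim2^{-j}\|\nabla g\|_1$.

Fix a Schwartz function $\Upsilon$ that is positive on $\bar\Omega$ and has spectrum in $B_1$. The function $g=\Upsilon(x)\eta(u\cdot x+t)$ has spectrum within distance one of a line through the origin, so it meets only $O(1)$ sectors at each level. Also $\|g\|_1+\|\nabla g\|_1\lesssim1$. Hence $A_j(g)\lesssim2^{-j/2}$. For bounded integrable $F$, Fatou's lemma gives $N(F)\le\|F\|_*$, so (7) and Lemma 1(d) imply

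$$A_j(\Upsilon F)\lesssim2^{-j/2}\|F\|_0. \tag{26}$$

Take a smooth dyadic partition of unity on each side of the cube, refined toward the endpoints, and truncate it after $O(1+j)$ terms. The product of these sums is a function $0\le\chi_j\le1_\Omega$ with $\|1_\Omega-\chi_j\|_1\lesssim2^{-dj}$. Moreover, $\chi_j/\Upsilon$ is a sum of $O((1+j)^d)$ bumps.

For $f\in\bar{\mathcal F}$, Theorem 1 and Lemma 1(d) give $\|f\chi_j/\Upsilon\|_0\lesssim(1+j)^d$. Apply (26) to this function, and (25) to $f(1_\Omega-\chi_j)$. This yields

$$A_j(f1_\Omega)\lesssim(1+j)^d2^{-j/2}+2^{j/2}2^{j(d-1)}2^{-dj}.$$

The right side is summable in $j$, so the coefficients of $f$ have uniformly bounded $l_1$ norm. The $k$th largest is then $O(1/k)$, and the sum of the squares of the smaller ones is $O(1/k)$. □

## References

[1] A. Krzyżak and T. Linder, "Radial basis function networks and complexity regularization in function learning," *IEEE Trans. Neural Networks*, vol. 9, pp. 247–256, 1998.

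[2] F. Girosi and G. Anzellotti, "Rates of convergence for radial basis functions and neural networks," in *Artificial Neural Networks for Speech and Vision*. London: Chapman and Hall, 1993, pp. 97–113.

[3] Y. Meyer, *Wavelets and Operators*. Cambridge: Cambridge Univ. Press, 1992.

[4] N. Murata, "An integral representation of functions using three-layered networks and their approximation bounds," *Neural Networks*, vol. 9, pp. 947–956, 1996.

[5] E. J. Candès, "Harmonic analysis of neural networks," *Appl. Comput. Harmon. Anal.*, vol. 6, pp. 197–218, 1999.

[6] E. J. Candès, "Ridgelets: Estimating with ridge functions," *Ann. Statist.*, vol. 31, pp. 1561–1599, 2003.

[7] G. Ongie, R. Willett, D. Soudry, and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: The multivariate case," in *Proc. ICLR*, 2020.

[8] R. Parhi and R. D. Nowak, "Banach space representer theorems for neural networks and ridge splines," *J. Mach. Learn. Res.*, vol. 22, 2021.

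[9] J. W. Siegel and J. Xu, "Characterization of the variation spaces corresponding to shallow neural networks," arXiv:2106.15002, 2021.

[10] P. C. Kainen, V. Kůrková, and A. Vogt, "A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves," *J. Approx. Theory*, vol. 147, pp. 1–10, 2007.

[11] A. Kumar, R. Parhi, and M. Belkin, "A gap between the Gaussian RKHS and neural networks: An infinite-center asymptotic analysis," arXiv:2502.16331, 2025.

[12] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[13] R. Parhi and R. D. Nowak, "Near-minimax optimal estimation with shallow ReLU neural networks," *IEEE Trans. Inform. Theory*, vol. 69, 2023.

[14] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, pp. 1875–1897, 2020.

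[15] M. Imaizumi and K. Fukumizu, "Advantage of deep neural networks for estimating functions with singularity on hypersurfaces," *J. Mach. Learn. Res.*, vol. 23, 2022.

[16] B. S. Kashin, "Approximation properties of complete orthonormal systems," *Trudy Mat. Inst. Steklov.*, vol. 172, pp. 187–191, 1985.

[17] D. L. Donoho, "Unconditional bases are optimal bases for data compression and for statistical estimation," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 100–115, 1993.

[18] H. G. Feichtinger, "On a new Segal algebra," *Monatsh. Math.*, vol. 92, pp. 269–289, 1981.

[19] C. Fefferman, "A note on spherical summation multipliers," *Israel J. Math.*, vol. 15, pp. 44–52, 1973.

[20] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, pp. 906–931, 1989.

[21] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 48, pp. 2558–2567, 2002.

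[22] Y. Gordon and D. R. Lewis, "Absolutely summing operators and local unconditional structures," *Acta Math.*, vol. 133, pp. 27–48, 1974.

[23] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

[24] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge: Cambridge Univ. Press, 2004.

[25] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*. Berlin: Springer-Verlag, 1979.

[26] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York: Springer, 1996.

[27] P. Grohs, "Ridgelet-type frame decompositions for Sobolev spaces related to linear transport," *J. Fourier Anal. Appl.*, vol. 18, pp. 309–325, 2012.
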